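# Economies of Scope of Every Order

Claude

*Autonomous unpublished manuscript*

### An Exact Finite-Sample Theory of the Value of Data

**Abstract**

Colla Rizzi (2025) finds economies of scope between training covariates, using an approximation to the value of data that requires few covariates per observation. This paper computes the value of the same predictor exactly, for every sample size, every number of covariates and every profile of variances. The main theorem is that this value is totally monotone in the training set: it is a sum of positive dividends, one for each bundle of covariates that contains a prediction covariate. Economies of scope therefore hold without the approximation, and they hold at every order.

I also show that returns to observations are strictly diminishing when all training covariates are used in prediction. The inverted-U shape of a covariate's value in the sample size does not survive exact analysis: with $p$ prediction covariates there can be $p$ peaks.

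**JEL Classification:** C11, C71, D83.

**Keywords:** Value of Data, Economies of Scope, Ridge Regression, Wishart Matrices.

## 1 Introduction

An authority reviewing a merger of datasets needs to know whether the combined data are worth more than their parts. Colla Rizzi (2025) offers a statistical reason why they should be. His agent estimates a linear process on a sample and predicts the outcome of a new individual, and every covariate she omits acts as noise. He finds that (i) training covariates are pairwise complements, (ii) the value of a training covariate is inverted-U-shaped in the sample size, and (iii) the value of a prediction covariate rises with the sample size.

These findings rest on a low-dimensional approximation (his Assumption 2). It keeps the benefit of a covariate, which is less noise, and drops its cost, which is one more parameter to estimate. I show that the cost can absorb almost all of the benefit, even when the ratio of covariates to observations tends to zero. The approximation therefore does not settle whether covariates are complements. I work with the exact value and obtain three results.

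First, *the value of a dataset has an exact formula whose terms are all positive*. Its generating function in the sample size is a double integral of elementary functions, whatever the number of covariates.

Second, *there are economies of scope of every order*. A second covariate raises the value of the first, a third raises the complementarity between those two, and so on. Finding (i) is the second-order case, now proved for all sample sizes and dimensions.

Third, *the sample size matters in a less regular way than the approximation suggests*. Finding (iii) holds exactly, and the learning curve is strictly concave when all training covariates are used in prediction. Finding (ii) holds only at the two ends: the value of a covariate starts at zero and eventually declines, but it can have any number of peaks in between.

**Related Literature.** The closest paper is Colla Rizzi (2025), whose model and predictor I adopt and whose Proposition 5 and Corollary 4 I strengthen. Schaefer (2025) studies returns to data in a frequentist model, Carballa-Smichowski et al. (2025) document economies of scope empirically, and Dasaratha, Ortner, and Zhu (2026) study markets for trained models. Dividends of bundles are due to Harsanyi (1963).

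In statistics, the risk of ridge regression has accurate high-dimensional approximations (Dobriban and Wager 2018; Cheng and Montanari 2024; Misiakiewicz and Saeed 2024; Cheng 2026). These do not sign the interactions studied here. The dividends of all bundles sum to less than one, so most of them are exponentially small in the number of covariates. Nakkiran et al. (2021) prove exact first-order results, namely monotonicity in sample size and model size, for isotropic covariates. To my knowledge, even the second-order inequality was not known for the exact value.

The method draws on random matrix theory. For complex Gaussian covariates, Gao, Smith, and Clark (1998) find the law of the relevant quadratic form. For real covariates, Recher, Kieburg, and Guhr (2010) and Recher et al. (2012) express the Wishart eigenvalue density through double integrals. My intermediate formula (7) is a counterpart of theirs, derived by elementary means. Summing over the matrix dimension is an idea of Harer and Zagier (1986). The new step turns that sum into a form from which the sign of every interaction can be read.

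## 2 Model Setup

### 2.1 Data-Generating Process

Individual $i$ has outcome $y^i=\sum_{k\in\mathbb N}\beta_kx_k^i$. The parameters $\beta_k\sim\mathcal N(0,1)$ and covariates $x_k^i\sim\mathcal N(0,s_k)$ are all independent. The variances satisfy $s_k>0$ and $\sum_k s_k=1$, and are otherwise arbitrary.

### 2.2 Dataset Design and Predictor

A ***dataset design*** $(n,\mathcal T,\mathcal P)$ consists of a sample size and two finite sets of covariates. The agent observes the outcomes $\boldsymbol y\in\mathbb R^n$ and the ***training covariates*** $\mathcal T$ of $n$ individuals. She also observes the ***prediction covariates*** $\mathcal P$ of a new individual, whose outcome is $y$.

Write the columns of the training matrix $X$ as $\sqrt{s_j}\,z_j$, with $z_j\sim\mathcal N(0,I_n)$, and let
$$u\equiv1-\sum_{j\in\mathcal T}s_j>0,\qquad K_{\mathcal T}\equiv uI_n+\sum_{j\in\mathcal T}s_jz_jz_j'.$$
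As in Colla Rizzi (2025, Assumption 1 and Proposition 1), the agent treats omitted covariates as Gaussian noise of variance $u$. She therefore uses the ridge predictor
$$\hat y=\sum_{k\in\mathcal P\cap\mathcal T}x_k\hat\beta_k,\qquad \hat\beta=(X'X+uI)^{-1}X'\boldsymbol y=X'K_{\mathcal T}^{-1}\boldsymbol y .$$

**Definition 1.** The ***value*** of the design is $V(n,\mathcal T,\mathcal P)\equiv1-\mathbb E[(y-\hat y)^2]$, computed under the true process of Section 2.1. It is zero when $n=0$.

## 3 Inference

### 3.1 Training Information

For $k\in\mathcal T$, the ***training information*** is
$$\tau_k^2(n,\mathcal T)\equiv1-\mathbb E\big[(I+X'X/u)^{-1}_{kk}\big]=s_k\,\mathbb E\big[z_k'K_{\mathcal T}^{-1}z_k\big].\tag{1}$$

**Lemma 1** (Value of a Design). *Under every prior on $\beta$ with mean zero and identity covariance,*
$$V(n,\mathcal T,\mathcal P)=\sum_{k\in\mathcal P\cap\mathcal T}s_k\tau_k^2(n,\mathcal T).\tag{2}$$
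*No predictor guarantees a higher value over this class of priors.*

The lemma is the classical least-favorable-Gaussian argument. It shows that (2) is the agent's actual payoff and also her maxmin payoff.

Collecting covariate $j$ adds $s_jz_jz_j'-s_jI$ to $K_{\mathcal T}$. The term $-s_jI$ removes noise and raises (1). The term $s_jz_jz_j'$ is the cost of estimating $\beta_j$ and lowers (1). The low-dimensional approximation $\tau_k^2\approx s_k/(s_k+u/n)$ keeps only the first effect.

### 3.2 An Exact Formula

For $t>0$, $c>1$ and $\omega\in[0,1)$, define
$$b=c-\omega,\qquad \rho=c^2-1,\qquad h_j=s_jt,\qquad Q_j=b^2+2bch_j+h_j^2,$$
$$F_j=\frac{b+\omega h_j}{Q_j^{1/2}},\qquad R_j=\frac{h_j^2}{Q_j^{3/2}},\qquad U_j=\frac{3(b+ch_j)}{Q_j^{5/2}},\qquad W_j=\frac{\rho+bc+h_j}{Q_j^{3/2}}.$$

**Proposition 1** (Exact Training Information). *Let $k\in\mathcal T$ and $\mathcal T'=\mathcal T\setminus\{k\}$. For every $\omega\in[0,1)$,*
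$$\sum_{n\ge2}\tau_k^2(n,\mathcal T)\,\omega^{n-2}=s_k\int_0^\infty\!\!\int_1^\infty\rho\,e^{-ut}\Big[U_k\prod_{j\in\mathcal T'}F_j+W_k\sum_{i\in\mathcal T'}R_i\prod_{j\in\mathcal T'\setminus\{i\}}F_j\Big]dc\,dt.\tag{3}$$

For example, take $\mathcal T=\{k\}$ and $\omega=0$. Then $\int_1^\infty\rho\,U_k\,dc=2(1+2h_k)^{-2}$, and (3) returns $\tau_k^2(2,\{k\})=\mathbb E[s_k\chi_2^2/(u+s_k\chi^2_2)]$, as (1) requires.

In (3), an omitted covariate contributes the factor $e^{-h_j}$ through $e^{-ut}$. Collecting it replaces that factor by $F_j$ and adds a positive term. The main theorem follows because $F_j$ dominates $e^{-h_j}$ coefficient by coefficient in $\omega$.

## 4 Dataset Design

### 4.1 Economies of Scope

For a nonempty finite set $\mathcal I$ disjoint from $\mathcal T$, the ***interaction*** among the covariates in $\mathcal I$ is
$$\Delta_{\mathcal I}V(n,\mathcal T,\mathcal P)\equiv\sum_{\mathcal L\subseteq\mathcal I}(-1)^{|\mathcal I\setminus\mathcal L|}\,V(n,\mathcal T\cup\mathcal L,\mathcal P).$$
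When $|\mathcal I|=1$, this is the contribution of a covariate. When $|\mathcal I|=2$, it is the amount by which one covariate raises the contribution of another. A set function is ***totally monotone*** if all its interactions are nonnegative.

**Theorem 1** (Economies of Scope of Every Order). *Fix any $n\ge1$ and any variances. For each finite bundle $\mathcal B$ and each $k\in\mathcal B$ there is a dividend $d_k(n,\mathcal B)>0$ such that, for all $\mathcal T$ and $\mathcal P$,*
$$V(n,\mathcal T,\mathcal P)=\sum_{\mathcal B\subseteq\mathcal T}\ \sum_{k\in\mathcal B\cap\mathcal P}d_k(n,\mathcal B).\tag{4}$$
*Hence $V$ is totally monotone in $\mathcal T$, and*
$$\Delta_{\mathcal I}V(n,\mathcal T,\mathcal P)>0\quad\text{whenever }\ \mathcal P\cap(\mathcal T\cup\mathcal I)\ne\varnothing .$$

The dividends are given explicitly in (13). The theorem places no restriction on $|\mathcal T|/n$, so it covers models with far more parameters than observations.

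**Corollary 1.** *If $\mathcal P\cap\mathcal T\neq\varnothing$, the contribution of a new training covariate is positive. It rises strictly with every other training covariate collected, and with every training covariate added to $\mathcal P$.*

### 4.2 The Role of the Sample Size

**Proposition 2** (Returns to Observations). *Let $k\in\mathcal T$.*

*(a) The contribution $s_k\tau_k^2(n,\mathcal T)$ of prediction covariate $k$ is strictly increasing in $n$.*

*(b) The value $V(n,\mathcal T,\mathcal T)$ is strictly concave in $n$.*

Part (a) is the familiar monotonicity of Bayesian learning curves (see Viering and Loog 2021), and I record it for completeness. Part (b) is an exact version of Corollary 6 in Colla Rizzi (2025) for $\mathcal P=\mathcal T$.

Now fix $\varnothing\ne\mathcal P\subseteq\mathcal T$ and $j\notin\mathcal T$, and let $\Delta(n)\equiv\Delta_{\{j\}}V(n,\mathcal T,\mathcal P)$. A ***peak*** is a triple $n_0<n_1<n_2$ with $\Delta(n_1)>\max\{\Delta(n_0),\Delta(n_2)\}$.

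**Proposition 3** (Complementarity and Substitutability).

*(a) $\Delta(0)=0$ and $\Delta(n)>0$ for $n\geq1$. For large $n$, $\Delta$ is strictly decreasing, and $n\Delta(n)\to|\mathcal P|s_j$.*

*(b) For every $p\ge1$ there are variances $s_1\ge s_2\ge\cdots$ such that, with $\mathcal T=\mathcal P=\{1,\dots,p\}$ and $j=p+1$, the function $\Delta$ has $p$ peaks on disjoint intervals. All of them can be placed where $|\mathcal T|/n$ is as small as desired.*

The inverted U can thus fail with two prediction covariates, even when the agent collects the most variable covariates first.

The proof of (b) takes $s_k=\alpha_k/N$ for $k\le p$, $s_{p+1}=1/N$ and $n=\lfloor Nx\rfloor$, and shows that
$$N^2\Delta(n)\ \xrightarrow[N\to\infty]{}\ L(x)\equiv\frac1{1+x}\sum_{k=1}^p\Big(\frac{\alpha_kx}{1+\alpha_kx}\Big)^2.\tag{5}$$
The low-dimensional approximation gives the same expression with $1/x$ in place of $1/(1+x)$. It overstates the contribution by the unbounded factor $1+1/x$, although $|\mathcal T|/n\to0$.

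## 5 Applications

Both applications use interactions beyond the second order. Fix $n\ge 1$ and $\mathcal P$, and write $V(\mathcal T)$ for the value.

**Data pools and open data.** A buyer has free access to covariates $\mathcal O$, with $\mathcal O\cap\mathcal P\neq\varnothing$. Two brokers own nonempty sets $\mathcal I_1$ and $\mathcal I_2$, and the three sets are disjoint. The ***pooling premium*** is
$$V(\mathcal O\cup\mathcal I_1\cup\mathcal I_2)-V(\mathcal O\cup\mathcal I_1)-V(\mathcal O\cup\mathcal I_2)+V(\mathcal O).$$

**Corollary 2.** *The pooling premium is positive and strictly increasing in $\mathcal O$.*

Releasing further covariates to the public therefore makes the private datasets stronger complements.

**Privacy regulation.** Let $|\mathcal T|\ge2$ and $\mathcal T\cap\mathcal P\neq\varnothing$. Suppose each covariate in $\mathcal T$ is cleared for use independently with probability $q\in(0,1]$.

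**Corollary 3.** *The elasticity of the expected value with respect to $q$ exceeds one and is strictly increasing in $q$.*

In proportional terms, the first restrictions are the most costly.

## 6 Conclusion

In the Gaussian model, economies of scope in training hold for every design and at every order, even after the cost of estimating more parameters is counted.

Two questions remain open. The results concern the ridge predictor, which is maxmin optimal, and do not cover a fully Bayesian agent who also learns the realized residual variance. For non-Gaussian covariates I prove only the second-order statement in Appendix B.

## A Proofs

### Lemma 1 (Value of a Design)

*Proof.* Under any prior in the class, $\mathbb E[\boldsymbol y\boldsymbol y'\mid X]=K_{\mathcal T}$ and $\mathbb E[\beta_k\boldsymbol y\mid X]=\sqrt{s_k}z_k$ for $k\in\mathcal T$. Hence $\mathbb E[\beta_k\hat\beta_k]=\mathbb E[\hat\beta_k^2]=\tau_k^2$. The new individual's covariates are centered, mutually independent, and independent of $(\beta,\hat\beta)$. Therefore
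$$V=\sum_{k\in\mathcal P\cap\mathcal T}s_k\,\mathbb E[2\beta_k\hat\beta_k-\hat\beta_k^2],$$
which is (2).

Now take independent parameters that are standard Gaussian on $\mathcal T$ and uniform on $\{-1,1\}$ elsewhere. The training residual is then exactly $\mathcal N(0,uI_n)$ and is independent of $(\beta,X)$. Under this prior $\hat y$ is the conditional mean of $y$, so no predictor does better. ∎

### Proposition 1 (Exact Training Information)

*Proof.* Sums and products over $j$ run over $\mathcal T'$, and $[\xi^m]$ extracts the coefficient of $\xi^m$. Let $K=K_{\mathcal T}-s_kz_kz_k'$.

**Step 1: reduction to two variables.** By the Sherman–Morrison formula,
$$1-\tau_k^2=\mathbb E\big[(1+s_kz_k'K^{-1}z_k)^{-1}\big].$$
Given $(K,z_k)$, let $\Phi$ be an $n\times2$ matrix with independent $\mathcal N(0,K^{-1})$ columns. Compute $\mathbb E\exp(-s_k\|\Phi'z_k\|^2/2)$ in two ways, integrating first over $\Phi$ or first over $z_k$. This gives
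$$1-\tau_k^2=\mathbb E\big[\det(I_2+s_k\Phi'\Phi)^{-1/2}\big].$$
Write the eigenvalues of $\Phi'\Phi$ as $\mu_{1,2}=r(c\pm\sqrt\rho)$, with $r>0$ and $c>1$. For each covariate $l\in\mathcal T$ set
$$v_l=s_lr,\qquad H_l=(1+s_l\mu_1)(1+s_l\mu_2)=1+2cv_l+v_l^2.$$
Then $\tau_k^2=\mathbb E[\psi(r,c)]$, where $\psi\equiv1-H_k^{-1/2}$.

**Step 2: the density of $(r,c)$.** For $n\ge2$, the eigenvalues of a $2\times2$ Wishart matrix with $n$ degrees of freedom and identity covariance have density proportional to
$$(\mu_1\mu_2)^{(n-3)/2}(\mu_1-\mu_2)e^{-(\mu_1+\mu_2)/2}$$
(Muirhead 1982, Section 3.2). In the variables $(r,c)$, the normalized density is $r^{n-1}e^{-rc}/(n-2)!$. Thus the measure $(2\pi)^{-n}d\Phi$ has image $r^{n-1}dr\,dc/(n-2)!$.

The density of $\Phi$ is $(2\pi)^{-n}\mathbb E[\det K\,e^{-\operatorname{tr}(K\Phi\Phi')/2}]$. Since the law of $K$ is rotation invariant, $(r,c)$ has density
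$$p_n(r,c)=\frac{r^{n-1}}{(n-2)!}\,\mathbb E\big[\det K\,e^{-(\mu_1K_{11}+\mu_2K_{22})/2}\big]=\frac{r^{n-1}e^{-urc}}{(n-2)!}\prod_jH_j^{-1/2}\ \tilde{\mathbb E}[\det K].$$
Under the tilted law $\tilde{\mathbb E}$, the entries of $X$ remain independent centered Gaussians. Column $j$ has variance $s_j/(1+s_j\mu_i)$ in row $i\in\{1,2\}$ and variance $s_j$ in the other rows.

By Cauchy–Binet, $\det K=\sum u^{n-|I|}\det(X_{I,J})^2$, summed over row sets $I$ and column sets $J\subseteq\mathcal T'$ of equal size. The mean of each squared determinant is the permanent of the corresponding variances. So $\tilde{\mathbb E}[\det K]$ is a weighted count of assignments. Each row goes either to the noise, with weight $u$, or to a column, with weight equal to the entry's variance. No column is used twice.

If the columns in $J$ are available to rows $3,\dots,n$, those rows contribute
$$\sum_{J'\subseteq J,\ |J'|\le n-2}\frac{(n-2)!\;u^{n-2-|J'|}}{(n-2-|J'|)!}\prod_{j\in J'}s_j=(n-2)!\,[\xi^{n-2}]\,e^{u\xi}\prod_{j\in J}(1+s_j\xi).$$
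Let $m_{ij}=s_j/[(1+s_j\mu_i)(1+s_j\xi)]$. Summing over the assignments of rows 1 and 2 gives
$$\tilde{\mathbb E}[\det K]=(n-2)!\,[\xi^{n-2}]\,e^{u\xi}\prod_j(1+s_j\xi)\Big\{\Big(u+\sum_jm_{1j}\Big)\Big(u+\sum_jm_{2j}\Big)-\sum_jm_{1j}m_{2j}\Big\}.$$

Put $\xi=r\omega$. Then $m_{1j}=a_j-\sqrt\rho\,\gamma_j$ and $m_{2j}=a_j+\sqrt\rho\,\gamma_j$, where
$$a_j=\frac{s_j(1+cv_j)}{H_j(1+\omega v_j)},\qquad\gamma_j=\frac{s_jv_j}{H_j(1+\omega v_j)}.$$
Define $a=u+\sum_ja_j$, $\gamma=\sum_j\gamma_j$, and
$$F_j=(1+\omega v_j)H_j^{-1/2},\qquad G=e^{-urb}\prod_jF_j,\qquad\Xi=a^2-\rho\gamma^2-\sum_j(a_j^2-\rho\gamma_j^2).$$
This $F_j$ equals the one in Section 3.2 when $t=rb$. We have shown that
$$p_n(r,c)=r\,[\omega^{n-2}]\,G\,\Xi.\tag{6}$$
The function $G\,\Xi$ is entire in $\omega$, and by (6) its coefficients are nonnegative. By Tonelli's theorem,
$$\Psi\equiv\sum_{n\ge2}\tau_k^2(n,\mathcal T)\,\omega^{n-2}=\iint\psi\,r\,G\,\Xi\,dr\,dc.\tag{7}$$

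**Step 3: a divergence identity.** From now on $\omega\in[0,1)$ is fixed. Direct differentiation gives
$$\partial_r\log F_j=-ba_j+\rho\gamma_j,\qquad\partial_c\log F_j=-r(a_j-b\gamma_j).$$
Hence
$$G_r=(-ba+\rho\gamma)G,\qquad G_c=-r(a-b\gamma)G.\tag{8}$$
For $H=1+2cv+v^2$ we have
$$-\partial_v\big[(1+cv)H^{-3/2}\big]=(2cH-3\rho v)H^{-5/2}=\partial_c\big[\rho H^{-3/2}\big].\tag{9}$$
Since $a_jF_j=s_j(1+cv_j)H_j^{-3/2}$ and $\gamma_jF_j=s_jv_jH_j^{-3/2}$, identity (9) implies
$$r\partial_r(a_jF_j)+\partial_c(\rho\gamma_jF_j)=0.$$

Write $aG=uG+\sum_j(a_jF_j)(G/F_j)$ and $\rho\gamma G=\sum_j(\rho\gamma_jF_j)(G/F_j)$. By the last identity, only derivatives of $G$ and $G/F_j$ remain in $r\partial_r(aG)+\partial_c(\rho\gamma G)$. That expression therefore equals
$$rG\Big\{u(-ba+\rho\gamma)+\sum_ja_j\big[-b(a-a_j)+\rho(\gamma-\gamma_j)\big]-\rho\sum_j\gamma_j\big[a-a_j-b(\gamma-\gamma_j)\big]\Big\}.$$
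The terms in $a\gamma$ and $a_j\gamma_j$ cancel, leaving
$$r\partial_r(aG)+\partial_c(\rho\gamma G)=-b\,r\,G\,\Xi.\tag{10}$$

**Step 4: integration by parts.** Restrict the integrals to $r>0$ and $1<c<c_0$. Write $\simeq$ for equality up to terms that vanish as $c_0\to\infty$. The boundary terms are checked in Step 6.

Insert (10) into (7) and integrate by parts. Then substitute $aG=(\rho\gamma G-G_r)/b$ from (8) and integrate by parts in $r$ again:
$$\Psi\simeq\iint\Big[\frac{(r\psi)_r}{b}\,aG+\Big(\frac\psi b\Big)_c\,\rho\gamma G\Big]dr\,dc=\iint\frac{(r\psi)_{rr}\,G+(r\psi_r+b\psi_c)\,\rho\gamma G}{b^2}\,dr\,dc .$$
Here $(r\psi)_r=1-(1+cv_k)H_k^{-3/2}$. Using (9),
$$(r\psi)_{rr}=s_k(2cH_k-3\rho v_k)H_k^{-5/2},\qquad r\psi_r+b\psi_c=v_k(b+c+v_k)H_k^{-3/2}.$$

Change variables from $r$ to $t=rb$, so that $h_l=bv_l$ and $Q_l=b^2H_l$. Let $M\equiv r\gamma G/b=\sum_jR_jG/F_j$. Then
$$\Psi\simeq s_k\iint\Big[\frac{2cQ_k-3\rho bh_k}{Q_k^{5/2}}\,G+\frac{\rho\,(b^2+bc+h_k)}{Q_k^{3/2}}\,M\Big]dt\,dc.\tag{11}$$

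**Step 5: removing the negative term.** At fixed $t$, (8) gives $dG/dc=G_c-(r/b)G_r=(b^2-\rho)M$. Also $dQ_k/dc=2(b+bh_k+ch_k)$. Therefore
$$\frac{d}{dc}\Big[\frac{\rho\,G}{Q_k^{3/2}}\Big]=\frac{2cQ_k-3\rho(b+bh_k+ch_k)}{Q_k^{5/2}}\,G+\frac{\rho\,(b^2-\rho)}{Q_k^{3/2}}\,M.\tag{12}$$
The integrand of (11) minus (12) is $\rho\,(U_kG+W_kM)$, which is the integrand of (3).

**Step 6: boundary terms.** For $c\le c_0$, all integrands and boundary terms are bounded by a polynomial in $r$ times $e^{-ur(1-\omega)}$. So the integrals converge absolutely and nothing arises at $r=\infty$. At $r=0$ both $r\psi$ and $(r\psi)_r$ vanish. At $c=1$ we have $\rho=0$.

Two terms arise at $c=c_0$. Since $0<F_j\le1$ and $\gamma_jF_j\le s_j^2r$, we have $G\le e^{-urb}$ and $\gamma G\le re^{-urb}$. With $0\le\psi\le1$ and $Q_k\ge b^2$, this gives
$$0\le\int_0^\infty\frac{\psi\rho\gamma G}{b}\,dr\le\frac{\rho}{u^2b^3},\qquad0\le\int_0^\infty\frac{\rho\,G}{Q_k^{3/2}}\,dt\le\frac{\rho}{ub^3}.$$
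Both bounds are $O(1/c_0)$. The integrands of (7) and (3) are nonnegative, so monotone convergence as $c_0\to\infty$ completes the proof. ∎

### Theorem 1 (Economies of Scope of Every Order)

*Proof.* **Step 1: positive coefficients.** Fix $t>0$ and $c>1$, and drop the covariate index. Call a function of $\omega$ *positive* if it is given on $[0,1)$ by a power series with nonnegative coefficients and a strictly positive constant term. Sums and products of positive functions are positive. For $x\ge0$ and $\nu>0$, every coefficient of $(b+x)^{-\nu}=(c+x-\omega)^{-\nu}$ is strictly positive.

Let $\lambda_\pm=c\pm\sqrt\rho>0$. Then
$$Q=(b+\lambda_+h)(b+\lambda_-h)=(b+ch)^2-\rho h^2 .$$
So every coefficient of $Q^{-3/2}$ is strictly positive. The same holds for $R=h^2Q^{-3/2}$ and $U=\partial_\omega Q^{-3/2}$. The function
$$W=\rho\,Q^{-3/2}+\frac12\Big(\frac{\lambda_+}{b+\lambda_+h}+\frac{\lambda_-}{b+\lambda_-h}\Big)Q^{-1/2}$$
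is positive too. Finally,
$$F=\Big(1-h+\frac{ch^2}{b+ch}\Big)\Big(1-\frac{\rho h^2}{(b+ch)^2}\Big)^{-1/2}.$$
The first factor has constant term $1/(1+h)$ and positive higher coefficients. By the binomial series, the second factor is one plus a positive function. Since $e^h>1+h$, it follows that
$$C_j\equiv e^{h_j}F_j-1\quad\text{is positive.}$$

**Step 2: dividends for $n\ge2$.** Since $u=1-s_k-\sum_{j\in\mathcal T'}s_j$, the integrand of (3) equals
$$\rho\,e^{-(1-s_k)t}\Big[U_k\prod_{j\in\mathcal T'}(1+C_j)+W_k\sum_{i\in\mathcal T'}e^{h_i}R_i\prod_{j\in\mathcal T'\setminus\{i\}}(1+C_j)\Big].$$
For $\mathcal B=\mathcal J\cup\{k\}$ with $k\notin\mathcal J$, define
$$d_k(n,\mathcal B)\equiv s_k^2\int_0^\infty\!\!\int_1^\infty\rho\,e^{-(1-s_k)t}\,[\omega^{n-2}]\Big\{U_k\prod_{j\in\mathcal J}C_j+W_k\sum_{i\in\mathcal J}e^{h_i}R_i\prod_{j\in\mathcal J\setminus\{i\}}C_j\Big\}dc\,dt.\tag{13}$$
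This depends on neither $\mathcal T$ nor $\mathcal P$, and it is strictly positive by Step 1.

Expand the products over $\mathcal T'$, apply Tonelli's theorem, and compare coefficients in (3). We obtain
$$s_k\tau_k^2(n,\mathcal T)=\sum_{\mathcal B:\ k\in\mathcal B\subseteq\mathcal T}d_k(n,\mathcal B).$$
The left side is at most $s_k$, so the dividends are finite. Lemma 1 now gives (4).

**Step 3: dividends for $n=1$.** Here $K_{\mathcal T}$ is a scalar and $K_{\mathcal T}^{-1}=\int_0^\infty e^{-tK_{\mathcal T}}dt$. So
$$s_k\tau_k^2(1,\mathcal T)=s_k^2\int_0^\infty\frac{e^{-(1-s_k)t}}{(1+2h_k)^{3/2}}\prod_{j\in\mathcal T'}\frac{e^{h_j}}{\sqrt{1+2h_j}}\,dt.$$
Each factor in the product exceeds one, and the same expansion gives (4) with positive dividends.

**Step 4: interactions.** By (4) and inclusion–exclusion,
$$\Delta_{\mathcal I}V(n,\mathcal T,\mathcal P)=\sum_{\mathcal I\subseteq\mathcal B\subseteq\mathcal T\cup\mathcal I}\ \sum_{k\in\mathcal B\cap\mathcal P}d_k(n,\mathcal B).\tag{14}$$
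All terms are positive. The bundle $\mathcal B=\mathcal T\cup\mathcal I$ contributes at least one term whenever it meets $\mathcal P$. ∎

### Corollaries 1–3

*Proof.* Corollary 1 is (14) with $|\mathcal I|=1$, since each enlargement adds terms to the sum.

By (4), the pooling premium is the sum of the dividends of those bundles in $\mathcal O\cup\mathcal I_1\cup\mathcal I_2$ that meet both $\mathcal I_1$ and $\mathcal I_2$. The full union is one such bundle, and enlarging $\mathcal O$ adds more. This proves Corollary 2.

By (4) again, the expected value in Corollary 3 is $\sum_{m=1}^{|\mathcal T|}\delta_mq^m$ with every $\delta_m>0$. Its elasticity is the mean of $m$ under weights proportional to $\delta_mq^m$, which exceeds one. The derivative of this mean in $\log q$ is the variance of $m$, which is positive. ∎

### Proposition 2 (Returns to Observations)

*Proof.* Let $Z=(z_j)_{j\in\mathcal T}$, $D=\operatorname{diag}(s_j)_{j\in\mathcal T}$ and $\Sigma=(D^{-1}+Z'Z/u)^{-1}$. By (1), $s_k\tau_k^2=s_k-\mathbb E[\Sigma_{kk}]$.

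(a) A new row $g_1\sim\mathcal N(0,I)$ of $Z$ changes $\Sigma$ to
$$\Sigma_1=\Sigma-\eta\eta',\qquad\eta=\frac{\Sigma g_1}{\sqrt{u+g_1'\Sigma g_1}}.$$
Almost surely $\eta_k\ne0$, which proves the claim.

(b) Let $g_1,g_2$ be two new rows. Define $2\times2$ matrices by $A_{lm}=u\mathbf 1(l=m)+g_l'\Sigma g_m$ and $B_{lm}=g_l'\Sigma^2g_m$. By the Woodbury identity, row $l$ alone lowers $\operatorname{tr}\Sigma$ by $B_{ll}/A_{ll}$, and the two rows together lower it by $\operatorname{tr}(A^{-1}B)$. So $V(n+2)-2V(n+1)+V(n)$ is the expectation of
$$\operatorname{tr}(A^{-1}B)-\frac{B_{11}}{A_{11}}-\frac{B_{22}}{A_{22}}=-\sum_{l=1}^2\frac{A_{12}\,(B_{12}-A_{12}B_{ll}/A_{ll})}{\det A}.$$
The two summands have the same law. For $l=1$,
$$A_{12}=\sqrt{A_{11}}\,g_2'\eta,\qquad B_{12}-\frac{A_{12}B_{11}}{A_{11}}=\sqrt{A_{11}}\,\eta'\Sigma_1g_2,\qquad\det A=A_{11}(u+g_2'\Sigma_1g_2).$$
The second difference therefore equals $-2\,\mathbb E[\eta'\Sigma_1\Omega\eta]$, where
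$$\Omega=\mathbb E_{g_2}\Big[\frac{g_2g_2'}{u+g_2'\Sigma_1g_2}\Big].$$
By sign symmetry, $\Omega$ is diagonal with positive entries in an orthonormal eigenbasis of $\Sigma_1$. Hence $\Sigma_1\Omega$ is positive definite, and the second difference is negative. ∎

### Proposition 3 (Complementarity and Substitutability)

*Proof.* Keep the notation $Z$, $D$ and $\Sigma$ of the previous proof.

(a) Positivity follows from Theorem 1. For large $n$, let $\Gamma=(Z'Z)^{-1}$. Iterating $\Sigma=u\Gamma-u\Gamma D^{-1}\Sigma$ and using $\Sigma\preceq u\Gamma$ gives
$$\Sigma=u\Gamma-u^2\Gamma D^{-1}\Gamma+O(\|\Gamma\|^3).$$
Each diagonal entry of $\Gamma$ is the reciprocal of a $\chi^2_{n-|\mathcal T|+1}$ variable. So $\mathbb E[\Gamma_{kk}]=1/(n-|\mathcal T|-1)$, and each moment of $n\|\Gamma\|$ is bounded for large $n$. Also $n\Gamma\to I$ in probability. Hence
$$\mathbb E[\Sigma_{kk}]=u/n+\text{const}/n^2+o(n^{-2}).$$
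Applying this to $\mathcal T$ and to $\mathcal T\cup\{j\}$ gives $\Delta(n)=|\mathcal P|s_j/n+\text{const}/n^2+o(n^{-2})$. Thus $n\Delta(n)\to|\mathcal P|s_j$, and $\Delta(n+1)-\Delta(n)=-|\mathcal P|s_j/n^2+o(n^{-2})$ is eventually negative.

(b) **Step 1: the limit (5).** Fix $\alpha_1\ge\dots\ge\alpha_p\ge\alpha_{p+1}=1$ and set $s_k=\alpha_k/N$ for $k\le p+1$. For large $N$, spread the remaining variance over a decreasing positive sequence with terms at most $1/N$.

Let $n=\lfloor Nx\rfloor$ with $x>0$, $\tilde u=u-1/N$ and $\zeta=Z'z_j$. Let $\tilde\Sigma$ be the $\mathcal T$-block of the analogue of $\Sigma$ for $\mathcal T\cup\{j\}$. By block inversion,
$$\Theta\equiv\tilde\Sigma^{-1}-\Sigma^{-1}=\frac1{N\tilde u}\Big[\frac{Z'Z}{u}-\frac{\zeta\zeta'}{\tilde u+\|z_j\|^2/N}\Big],\qquad\Delta(n)=\mathbb E\operatorname{tr}(\Sigma\,\Theta\,\tilde\Sigma).$$

As $N\to\infty$, both $u$ and $\tilde u$ tend to one. The matrix $\Theta$ is bounded in $L^2$ and converges in law to $x\,(I-gg'/(1+x))$, with $g\sim\mathcal N(0,I_p)$. This limit has mean $x^2I/(1+x)$. Both $N\Sigma$ and $N\tilde\Sigma$ have norm at most $\alpha_1$ and converge in probability to $\operatorname{diag}(\alpha_k/(1+\alpha_kx))$. Uniform integrability gives (5).

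**Step 2: creating the peaks.** Allow $\alpha_k=\infty$ in $L$, reading the corresponding summand as one. Start with $\alpha_1=\dots=\alpha_p=\infty$, and make $\alpha_m$ finite for $m=p,p-1,\dots,1$ in turn.

Just before $\alpha_m$ is chosen, $L(x)=m-mx+O(x^2)$ as $x\downarrow0$. Pick $0<x_1<x_2$, below all previously chosen points, with
$$L(x_1)>\max\{L(x_2),\,m-1\}.$$
A large enough finite $\alpha_m\ge\alpha_{m+1}$ preserves these inequalities and the finitely many strict inequalities that define the earlier peaks. After this choice $L(0^+)=m-1$, so some $x_0\in(0,x_1)$ has $L(x_0)<L(x_1)$. The triple $(x_0,x_1,x_2)$ is a new peak.

After $p$ rounds, $L$ has $p$ peaks on disjoint intervals. By (5), the sample sizes $\lfloor Nx\rfloor$ at these $3p$ points give peaks of $\Delta$ for all large $N$. They tend to infinity with $N$, while $|\mathcal T|=p$ is fixed. ∎

## B Extensions

### Realized Data and Non-Gaussian Covariates

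Pairwise complementarity has a second proof that does not use Proposition 1 and needs weaker assumptions. Keep the covariates mutually independent, i.i.d. across individuals, centered and of variance $s_k$, but let their laws be arbitrary. The proof of (2) is unchanged.

**Proposition 4** (Conditional Economies of Scope). *Let $\mathcal P\subseteq\mathcal T$, and let $i,j\notin\mathcal T$ be distinct. Suppose $x_i$ and $x_j$ are both Gaussian, or have the same law. Then $\Delta_{\{i,j\}}V(n,\mathcal T,\mathcal P)\ge0$. The inequality also holds conditionally on any realization of the training covariates in $\mathcal T$.*

*Proof.* Condition on those covariates and fix $k\in\mathcal P$. Put
$$w=z_k,\qquad K=K_{\mathcal T},\qquad A=s_i(z_iz_i'-I),\qquad B=s_j(z_jz_j'-I).$$
The matrices $A$ and $B$ are independent and centered. Each of $K+A$, $K+B$ and $K+A+B$ dominates $(u-s_i-s_j)I\succ0$. For a bounded random vector $\phi$, completing the square gives
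$$J(\phi)\equiv\mathbb E\big[2w'\phi-\phi'(K+A+B)\phi\big]\le\mathbb E\big[w'(K+A+B)^{-1}w\big].$$

Let $f=K^{-1}w$, $f_A=(K+A)^{-1}w-f$ and $f_B=(K+B)^{-1}w-f$. By independence and centering, $J(f)=w'K^{-1}w$ and $J(f+f_A)=\mathbb E[w'(K+A)^{-1}w]$, and likewise for $B$. Since $J$ is quadratic,
$$J(f+f_A+f_B)-J(f+f_A)-J(f+f_B)+J(f)=-2\,\mathbb E\big[f_A'(K+A+B)f_B\big].$$
The vectors $(K+A)f_A=-Af$ and $(K+B)f_B=-Bf$ are centered. Writing $K+A+B=(K+A)+(K+B)-K$, we find that the right side equals $2\,\mathbb E[f_A]'K\,\mathbb E[f_B]$. By (1) and (2), it suffices to show that this is nonnegative.

If the two laws agree, then $\mathbb E[f_A]=\mathbb E[f_B]$ and the claim follows.

If both laws are Gaussian, write $\mathbb E[f_A]=D_Aw$ with $D_A=\mathbb E[(K+A)^{-1}]-K^{-1}$, and define $D_B$ in the same way. Both matrices are positive semidefinite by convexity of the matrix inverse. Both are diagonal in an orthonormal eigenbasis of $K$, because reversing one basis vector preserves $K$ and the laws of $A$ and $B$. Hence $w'D_AKD_Bw\ge0$. ∎
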